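\documentclass[10pt]{article}
\usepackage[letterpaper,total={6in,8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A Sharp Kernel Threshold for Gaussian Process Learning from One Noisy Transient of a Generic Rigid Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Formation controllers that compensate unknown dynamics with Gaussian processes come with error bounds that scale with the largest posterior standard deviation over a region of the state space. The training data of an agent, however, lie on a single curve. We ask whether such data can make the bound small. We consider $n\ge d+1$ double integrators in $\R^d$ under distance-based control with a common damping gain. The unknown dynamics lie in the Hilbert space of the kernel, and each agent takes $m$ noisy samples during a fixed, arbitrarily short time. Our results hold for almost every infinitesimally rigid target and almost every initial state in its basin of attraction. For isotropic kernels with a regular spectral density $e^{-2\psi(\|\xi\|)}$, the posterior variance of each agent tends to zero uniformly on any given ball, as $m\to\infty$, if and only if $\int_1^\infty\psi(t)t^{-2}dt=\infty$. For the squared exponential kernel, the model error on the ball is at most $\exp(-(\ln m)^\alpha)$ with high probability, for an explicit $\alpha>0$, but the largest variance decays more slowly than every power of $m$. The conditions on the target are verified for a square of four agents.
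\end{abstract}

\section{Introduction}\label{sec1}
A team of robots can hold a prescribed shape by regulating the distances between neighbors. If the target is infinitesimally rigid, gradient control laws make it locally exponentially stable, both for single and for double integrator agents \cite{krick,sun}. These results assume that the dynamics of the agents are known.

Beckers, Hirche and Colombo \cite{bhc} let each agent compensate its unknown dynamics with a Gaussian process (GP) model. The agent collects noisy data along its own trajectory and stops learning at a finite time. Their bound on the formation error is the maximum, over a compact set $\Omega$, of the posterior standard deviation times a confidence factor. The approach is extended to flocking in \cite{flock}. It is natural to ask whether the data that the formation generates can ever make this maximum small. One expects a negative answer, since the data lie on a short arc and the controller is designed to suppress motion.

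Known results on vanishing errors in GP-based control place data where the prediction is needed, by event triggering \cite{umlauft} or by increasing the data density along a reference \cite{lederer}. Away from the data, the variance stays positive if the spectral density of the kernel decays at most polynomially \cite{vazquez}. For analytic kernels, data that are dense in an open ball determine the function everywhere \cite{karvonen}. An arc contains no such ball.

Identification from one trajectory has been related to sets of uniqueness by Scholl et al.\ \cite{scholl}. The closest work on this side is by Shumaylov et al.\ \cite{chaos}. They give criteria for analytic uniqueness in terms of semi-invariants and of the dimension of a chaotic attractor, note that a planar linear spiral is a set of uniqueness, and bound the effect of noise in the mean square over an invariant measure. Finite dictionaries of analytic terms are treated in \cite{boulle}. These results do not settle our question. A formation has a manifold of equilibria, its spectrum is resonant when the gains are equal, an agent records only its own part of the state, and the noisy model is fed back into the motion. To our knowledge, it was not known whether the bound of \cite{bhc} tends to zero for any formation with the squared exponential kernel used there.

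This article shows that the vibrations of a generic rigid framework supply enough excitation to every agent. We assume at least $d+1$ agents in $\R^d$, a common damping gain, a fixed kernel, and a generic initial state in the basin of the target, and we let the number $m$ of samples in a fixed time window grow. The main contribution is an exact condition, within a class of isotropic kernels, for the posterior variance to vanish on every ball (Theorem~\ref{thm1}). It holds for the squared exponential kernel and for some kernels that are not analytic. It fails for Mat\'ern kernels and for some infinitely smooth ones. For the squared exponential kernel we prove that the bound of \cite{bhc} and the true model error tend to zero. The number of samples that brings the standard deviation down to $\eps$ is at most quasi-polynomial in $1/\eps$, and it is not polynomial (Theorem~\ref{thm2}).

Several ideas in the proofs are classical. The integral in our condition is that of Krein's criterion for predicting a stationary process on the line, see \cite{dym}. We parameterize a stable manifold as in \cite{cabre}. Linearization with independent eigenvalues was used to produce Zariski dense orbits in \cite{amerik}, and quantitative analytic continuation is discussed in \cite{trefethen}.

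Section~\ref{sec2} collects facts on GPs and rigidity. Section~\ref{sec3} describes the closed loop and locates its data. Section~\ref{sec4} analyzes the motion of one agent in a rigid framework, and Section~\ref{sec5} proves the learning results. Section~\ref{sec6} treats the square of \cite{bhc}.

\noindent\textbf{Notation:} The Euclidean norm is $\|\cdot\|$, and $\mathsf e_1,\dots,\mathsf e_d$ is the standard basis of $\R^d$. For $a\in\R^{dn}$, the block of agent $i$ is $a_i\in\R^d$. Multi-indices are denoted by $J$. Balls are closed and have positive radius. The constants $c,C>0$ may change from line to line. They may depend on the fixed data of the problem, including the initial state, but not on $m$ or on the noise.

\section{Background and Definitions}\label{sec2}
We refer to \cite{rasmussen} for GP regression and to \cite{asimow} for rigidity. Throughout, $d\ge2$.

\subsection{Gaussian Process models}
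The input of each model is the state $q\in\R^{2d}$ of one agent.

\begin{assum}\label{as1}
The kernel is $k(q,q')=\int_{\R^{2d}}e^{\mathrm i\xi\cdot(q-q')}e^{-2\psi(\|\xi\|)}d\xi$, where $\psi\in C^1[0,\infty)$ and $t\psi'(t)$ is nondecreasing. Moreover, $k(q,q)=1$ and $L^2:=\int\|\xi\|^2e^{-2\psi(\|\xi\|)}d\xi<\infty$.
\end{assum}

This covers the Mat\'ern kernels of smoothness greater than one, for which $\psi$ grows logarithmically, and the squared exponential kernel $\exp(-\|q-q'\|^2/(2\ell^2))$, for which $\psi$ is quadratic. Note that $\psi$ is nondecreasing. The reproducing kernel Hilbert space $\Hk$ consists of the real functions
\begin{equation}\label{rkhs}
g(q)=\int e^{\mathrm i\xi\cdot q}\,\tilde g(\xi)\,e^{-2\psi(\|\xi\|)}d\xi,\qquad \|g\|_k^2=\int|\tilde g(\xi)|^2e^{-2\psi(\|\xi\|)}d\xi<\infty .
\end{equation}
Such a function is bounded by $\|g\|_k$ and has Lipschitz constant at most $L\|g\|_k$.

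Given inputs $q^1,\dots,q^j$ with Gram matrix $K$, outputs $y\in\R^j$ and a noise level $\sigma>0$, the posterior mean and variance are
\[
\mu_j(q)=\mathbf k(q)^\top(K+\sigma^2I)^{-1}y,\qquad s_j(q)^2=1-\mathbf k(q)^\top(K+\sigma^2I)^{-1}\mathbf k(q),
\]
where $\mathbf k(q)=(k(q,q^l))_{l\le j}$. By the Woodbury identity,
\begin{equation}\label{var}
s_j(q)=\sup\Big\{|g(q)|:\ \|g\|_k^2+\sigma^{-2}\sum_{l\le j}g(q^l)^2\le1\Big\}.
\end{equation}
We call the functions in \eqref{var} \emph{admissible}. Among any $N$ inputs there is one at which a given admissible $g$ satisfies $|g|\le\sigma/\sqrt N$. Hence
\begin{equation}\label{local}
s_j(q)\le\sigma/\sqrt N+L\varrho\quad\text{if $N$ of the inputs lie within distance $\varrho$ of $q$.}
\end{equation}

We use the following error bound \cite[Thm.~3.11]{abbasi}. Let the outputs be $\rho(q^l)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\|\rho\|_k\le B$ and each input may depend on the past. With probability at least $1-\delta$, for all $j$ and $q$,
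\begin{equation}\label{conf}
|\mu_j(q)-\rho(q)|\le\Big(B+\sqrt{\mathcal I_j+2\ln(1/\delta)}\Big)s_j(q),
\end{equation}
where $\mathcal I_j=\ln\det(I+\sigma^{-2}K)=\sum_{l\le j}\ln(1+\sigma^{-2}s_{l-1}(q^l)^2)$.

\subsection{Rigidity of formations}
Let $\mathbb G$ be an undirected graph on $n\ge d+1$ agents, and let $p^*\in\R^{dn}$ be the target. For each edge put $e_{ij}(p)=\|p_i-p_j\|^2-\|p_i^*-p_j^*\|^2$. The rigidity matrix is $R(p)=\frac12\partial e/\partial p$, and the potential $V=\frac14\|e\|^2$ has gradient $R^\top e$. The target is \emph{infinitesimally rigid} if its points affinely span $\R^d$ and $\ker R(p^*)$ consists of the vectors $(Sp_i^*+b)_i$ with $S$ skew-symmetric and $b\in\R^d$. If one configuration of $\mathbb G$ is infinitesimally rigid, then almost all are \cite{asimow}, and we call $\mathbb G$ \emph{rigid}.

In a rigid graph every vertex has at least $d$ neighbors. Otherwise, at a generic configuration, $\ker R$ would contain a nonzero vector supported on one agent, whereas an infinitesimal rigid motion that vanishes at $d$ affinely independent points is zero.

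The Hessian of $V$ at $p^*$ is $H=2R(p^*)^\top R(p^*)$. We write $0<h_1<\dots<h_r$ for its distinct nonzero eigenvalues and $\Pi_1,\dots,\Pi_r$ for the orthogonal projections onto their eigenspaces.

\section{Modeling the data of a learning formation}\label{sec3}
Agent $i$ has state $q_i=(p_i,v_i)$ and dynamics $\dot p_i=v_i$, $\dot v_i=u_i+\hat f_i(q_i)+\rho_i(q_i)$. Here $\hat f_i$ is known and $\rho_i:\R^{2d}\to\R^d$ is unknown.

\begin{assum}\label{as2}
Every component of every $\rho_i$ has norm at most $B$ in $\Hk$. For a fixed $T>0$, agent $i$ records $q_i(t_j)$ and $\rho_i(q_i(t_j))+\eta_{ij}$ at the times $t_j=jT/m$, $j=1,\dots,m$. The $\eta_{ij}$ are independent with law $\mathcal N(0,\sigma^2I_d)$.
\end{assum}

Thus each agent has finitely many data and shares none of them. Let $\mu_{i,j}$ and $s_{i,j}$ be its posterior mean and standard deviation after $j$ samples, with $\mu_{i,0}=0$ and $s_{i,0}=1$. We use the control law of \cite{bhc} with a common gain $\kappa>0$,
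\[
u_i=-\kappa v_i-(R^\top e)_i-\hat f_i(q_i)-\mu_{i,j(t)}(q_i),
\]
where $j(t)$ is the number of samples taken up to time $t$. With $x=(p,v)$, the closed loop is
\begin{equation}\label{loop}
\dot p=v,\qquad\dot v=-\kappa v-\nabla V(p)+w,\qquad w_i=\rho_i(q_i)-\mu_{i,j(t)}(q_i).
\end{equation}
Between samples, $w$ is a bounded Lipschitz function of the state. The energy $\frac12\|v\|^2+V$ therefore stays finite, and solutions exist for all $t\ge0$.

The \emph{nominal} solution $\bar x$, with agent states $\bar q_i$, solves \eqref{loop} with $w=0$ from the same initial state $x_0$. It is real-analytic. The \emph{basin} $\mathcal B$ is the set of all $x_0$ for which $\bar x$ converges to a rest state congruent to $p^*$. For an infinitesimally rigid target, $\mathcal B$ contains a neighborhood of these rest states. The next lemma reduces the study of the data to that of the nominal arc.

\begin{lemma}\label{lem1}
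Let Assumptions \ref{as1} and \ref{as2} hold, and fix any $x_0$. For all large $m$ there is an event $\mathcal A_m$ of probability at least $1-1/m$ on which:
\begin{itemize}
\item[(a)] \eqref{conf} holds for all agents and components, with $\delta=1/(dnm)$;
\item[(b)] $\|x(t)-\bar x(t)\|\le Cm^{-1/12}$ for $t\in[0,T]$;
\item[(c)] $s_{i,m}(\bar q_i(t))\le Cm^{-1/12}$ for $t\in[0,T]$ and all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $\mathcal A_m$ by (a); its probability follows from a union bound. By Gronwall's inequality there is $\eps_0>0$ with the following property. If $t\le T$ and $\int_0^t\|w\|\le\eps_0$, then $\|x-\bar x\|\le C\int_0^t\|w\|$ on $[0,t]$, and the path $x|_{[0,t]}$ has length at most $C$. Let $T'$ be the largest such $t$, and let $\mathrm{len}[t,t']$ be the length of $x|_{[t,t']}$.

For $j>N$ and $t_j\le T'$, \eqref{local} gives $s_{i,j-1}(q_i(t_j))\le\sigma/\sqrt N+L\,\mathrm{len}[t_{j-N},t_j]$. These lengths are bounded by $C$ and sum to at most $CN$. Hence $\mathcal I_j\le C(N+m/N)$ for every agent while $t_j\le T'$. Taking $N=\lceil\sqrt m\rceil$, we see that the factor in \eqref{conf} is at most $Cm^{1/4}$ up to time $T'$.

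Similarly, $s_{i,j(t)}(q_i(t))\le\sigma/\sqrt N+L\,\mathrm{len}[t-NT/m,t]$ for $NT/m\le t\le T'$. With $N=\lceil m^{2/3}\rceil$ this gives
\[
\int_0^{T'}s_{i,j(t)}(q_i(t))\,dt\le C(N^{-1/2}+N/m)\le Cm^{-1/3}.
\]
Thus $\int_0^{T'}\|w\|\le Cm^{-1/12}$ on $\mathcal A_m$. For large $m$ this forces $T'=T$ and proves (b). For (c), apply \eqref{local} and (b) to the $\lceil\sqrt m\rceil$ sampling times nearest to $t$.
\end{proof}

\section{Excitation of each agent by a rigid framework}\label{sec4}
Let $\omega=(\omega_0,\dots,\omega_r)$, where
\[
\omega_0=-\kappa/2,\qquad\omega_j=\sqrt{\kappa^2/4-h_j}\quad(j\ge1).
\]
Each $\omega_j$ is real or imaginary. The linearization of the nominal system at $(p^*,0)$ has the eigenvalues $0$, $2\omega_0$ and $\omega_0\pm\omega_j$.

\begin{definition}
An infinitesimally rigid target is \emph{exciting} for the gain $\kappa$ if:
\begin{itemize}
\item[(E1)] for each agent $i$ there are $a,b\in\R^{dn}$ and $u\in\R^d$ such that $(0,u)$ and the vectors $((\Pi_ja)_i,(\Pi_jb)_i)$, $j=1,\dots,r$, span $\R^{2d}$;
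\item[(E2)] there are $c,C>0$ with $|\nu\cdot\omega|\ge c\|\nu\|^{-C}$ for all $\nu\in\Z^{r+1}\setminus\{0\}$.
\end{itemize}
\end{definition}

Condition (E1) says that enough modes move agent $i$, and (E2) says that their frequencies are incommensurate. Neither restricts the graph.

\begin{lemma}\label{lem2}
For every rigid graph on $n\ge d+1$ vertices and every $\kappa>0$, almost every target is exciting.
\end{lemma}

\begin{proof}
\emph{Condition (E1).} Define $H=2R(p)^\top R(p)$ for any configuration $p$. By the Vandermonde determinant, the vectors $((\Pi_ja)_i,(\Pi_jb)_i)$ span the same space as the vectors $((H^la)_i,(H^lb)_i)$, $1\le l\le dn$. For fixed $a,b,u$, the spanning condition therefore says that one of finitely many polynomials in $p$ is nonzero. It suffices to satisfy it, for each $i$, at one configuration, which need not be rigid.

Choose neighbors $j_1,\dots,j_d$ of $i$. Place $j_l$ at $\eps^l\mathsf e_l$ and all other agents at the origin. The $l$-th \emph{star} consists of the edges from $j_l$ to vertices outside $\{j_1,\dots,j_{l-1}\}$. It has $n_l\ge d-l+1$ edges, and $i$ is one of its leaves. Edges outside the stars give zero rows of $R$. The rows of the $l$-th star form a matrix $\eps^lA_l(\eps)$, where $A_l$ is polynomial in $\eps$ and $A_l(0)$ is the incidence matrix of the star acting on the $l$-th coordinate. The matrices $A_l(0)$ have full row rank and mutually orthogonal row spaces. Moreover,
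\[
H=2\sum_{l}\eps^{2l}A_l(\eps)^\top A_l(\eps),\qquad E_l:=A_l(0)^\top A_l(0)=\mathsf L_l\otimes\mathsf e_l\mathsf e_l^\top,
\]
where $\mathsf L_l$ is the Laplacian of the star. This Laplacian has the eigenvalue $n_l+1$ and, if $n_l\ge2$, the eigenvalue $1$. Each of the two has an eigenvector that is nonzero at the leaf $i$.

Let $P_l$ be the orthogonal projection onto $\mathcal K_l=\bigcap_{l'<l}\ker A_{l'}(0)$. We claim that
\begin{equation}\label{resolvent}
(I+\tfrac12\eps^{-2l}H)^{-1}\to(I+E_l)^{-1}P_l\qquad(\eps\to0).
\end{equation}
Indeed, let $(I+\frac12\eps^{-2l}H)z_\eps=z'$. Pairing with $z_\eps$ shows that $z_\eps$ is bounded and that every limit point $z$ lies in $\mathcal K_l$. The spaces $\bigcap_{l'<l}\ker A_{l'}(\eps)$ converge to $\mathcal K_l$, because the limiting rows are independent. Pairing with their elements gives $P_l(I+E_l)z=P_lz'$. Since $\mathcal K_l$ contains the range of $E_l$, this proves \eqref{resolvent}.

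Along some sequence $\eps\to0$, orthonormal eigenbases of $H$ converge. The limit is an eigenbasis of all the right-hand sides of \eqref{resolvent}. For small $\eps$ in this sequence we thus obtain eigenvectors $\phi^l$ ($l\le d$) and $\chi^l$ ($l\le d-1$) of $H$, with eigenvalues asymptotic to $2(n_l+1)\eps^{2l}$ and $2\eps^{2l}$, whose $i$-th blocks tend to nonzero multiples of $\mathsf e_l$. These $2d-1$ eigenvalues are distinct. Hence $a=\sum\phi^l$, $b=\sum\chi^l$ and $u=\mathsf e_d$ satisfy the spanning condition.

\emph{Condition (E2).} Fix an infinitesimally rigid $p$ and consider the targets $sp$, $s>0$. Then $\omega_j(s)=(\kappa^2/4-s^2h_j(p))^{1/2}$. These functions have distinct branch points, and continuation around one of them changes the sign of only one function. So $\omega_0,\dots,\omega_r$ are linearly independent on every compact interval $I$ that avoids the branch points. In particular, $\max_I|\nu\cdot\omega|\ge c$ for all integer vectors $\nu\ne0$.

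In a finite-dimensional space of real-analytic functions near $I$, each nonzero $f$ satisfies $|f|\ge\delta\max_I|f|$ outside a subset of $I$ of measure at most $C\delta^c$, with uniform constants; see \cite[Prop.~3.4]{km}. Apply this to the real and imaginary parts of $\nu\cdot\omega$, with $\delta$ a large negative power of $\|\nu\|$. The Borel--Cantelli lemma gives (E2) for almost every $s$. Fubini's theorem in polar coordinates completes the proof.
\end{proof}

Next we expand the motion of one agent. Let
\[
\mathcal C=\Big\{\nu\in\Z^{r+1}:\sum_{j\ge1}|\nu_j|\le\nu_0\Big\},\qquad\lambda_\nu=\nu\cdot\omega,\qquad\vartheta=\arcsin\min\Big\{1,\frac{\kappa}{2\sqrt{h_r}}\Big\}.
\]
Under (E2) the $\lambda_\nu$ are distinct. For $\nu\in\mathcal C$, $\lambda_\nu$ is $\nu_0$ times a convex combination of the numbers $\omega_0\pm\omega_j$. Hence there are $\gamma,\Gamma>0$ such that
\begin{equation}\label{spec}
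\operatorname{Re}\lambda_\nu\le-\gamma\nu_0,\qquad|\lambda_\nu|\le\Gamma\nu_0,\qquad\operatorname{Re}(\lambda_\nu t)\le0\ \text{ for }|\arg t|\le\vartheta .
\end{equation}
Let $\mathcal R$ be the ring of formal series $\sum_{\nu\in\mathcal C}c_\nu e^{\nu\cdot\theta}$ with complex coefficients. Its elements are power series in $e^{\theta_0}$ whose coefficients are Laurent polynomials, so $\mathcal R$ is an integral domain. The norm $\sum|c_\nu|e^{2\nu_0}$ is submultiplicative. A series of finite norm is holomorphic on the polydisc $\max_j|\theta_j|<1/2$, and it converges at $\theta=t\omega$ for $|\arg t|\le\vartheta$.

\begin{lemma}\label{lem3}
Let the target be exciting. There is a null set $\mathcal Z$ such that, for every $x_0\in\mathcal B\setminus\mathcal Z$ and every agent $i$, there are $t_0\ge0$ and $Q\in\mathcal R^{2d}$ of finite norm with
\[
\bar q_i(t_0+t)=Q(t\omega)\quad(t\ge0),\qquad\operatorname{rank}\partial_\theta Q(0)=2d .
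\]
\end{lemma}

\begin{proof}
The linearization $A$ at $x^*=(p^*,0)$ is diagonalizable, since $\omega_j\ne0$. Its kernel is $\ker H\times\{0\}$. Its complex stable subspace $Y$ is the sum of the eigenspaces
\[
Y_j^\pm=\{(\phi,(\omega_0\pm\omega_j)\phi):H\phi=h_j\phi\},\qquad Y_0=\{(\phi,-\kappa\phi):H\phi=0\}.
\]
Let $G_\theta$ act by $e^{\theta_0\pm\theta_j}$ on $Y_j^\pm$ and by $e^{2\theta_0}$ on $Y_0$, so that $e^{tA}=G_{t\omega}$ on $Y$. In coordinates $\zeta$ given by an eigenbasis, $(G_\theta\zeta)^J=e^{\nu\cdot\theta}\zeta^J$ for some $\nu=\nu(J)\in\mathcal C$ with $|J|\le\nu_0\le2|J|$.

\emph{Step 1: linearization.} We seek $U(\zeta)=\sum_{|J|\ge1}U_J\zeta^J$, with linear part equal to the position component of $\zeta$, such that $p^*+U(e^{tA}\zeta)$ is a nominal motion. For $|J|\ge2$ and $\lambda=\lambda_{\nu(J)}$, this requires
\begin{equation}\label{hom}
\big((\lambda^2+\kappa\lambda)I+H\big)U_J=-\big[\nabla V(p^*+U)-HU\big]_J .
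\end{equation}
The right-hand side involves only coefficients of lower degree. The matrix is singular only if $\lambda\in\{0,2\omega_0,\omega_0\pm\omega_j\}$, which by (E2) forces $\nu(J)=(2,0,\dots,0)$. In that case $\zeta^J$ is the product of a coordinate of $Y_j^+$ and a coordinate of $Y_j^-$, for the same $j$. The right-hand side is then $-D^3V(p^*)[\phi,\phi',\cdot]$ with $H\phi=h_j\phi$ and $H\phi'=h_j\phi'$.

Symmetry makes this resonant equation solvable. Write an infinitesimal rigid motion of all agents as $p\mapsto Sp+b$, where $S$ is skew-symmetric. Differentiating the identity $\nabla V(p)\cdot(Sp+b)=0$ twice gives
\[
D^3V(p^*)[\phi,\phi',Sp^*+b]=-h_j(\phi^\top S\phi'+\phi'^\top S\phi)=0 .
\]
So the right-hand side of \eqref{hom} is orthogonal to $\ker H$.

Fix a solution in degree two. By taking its real part, we may assume that it maps real vectors of $Y$ to real vectors. The higher terms are then unique, and hence also real. For $|J|\ge3$ the inverses in \eqref{hom} are uniformly bounded, by \eqref{spec}. The expression $\nabla V(p^*+U)-HU$ has only quadratic and cubic terms in $U$. Thus, for small $\varrho$, the equation for the part of degree at least three is a contraction on the ball of radius $\varrho$ in the norm $\sum\|U_J\|\varrho^{|J|}$. We obtain a holomorphic map
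\[
\Psi(\zeta)=\big(p^*+U(\zeta),\,DU(\zeta)A\zeta\big)=x^*+\zeta+O(\|\zeta\|^2)
\]
such that $\Psi(e^{tA}\zeta)$ is a nominal solution. For $\zeta$ in a sufficiently small polydisc, the series $\Psi(G_\theta\zeta)$ has finite norm in $\mathcal R$.

\emph{Step 2: rank.} Let $\Psi_i$ be the block of agent $i$. To first order in $\zeta$, the columns of $\partial_\theta\Psi_i(G_\theta\zeta)|_{\theta=0}$ are the $i$-th blocks of
\[
\zeta_j^+-\zeta_j^-\quad(j=1,\dots,r),\qquad 2\zeta_0+\sum_j(\zeta_j^++\zeta_j^-),
\]
where $\zeta_j^\pm$ and $\zeta_0$ are the components of $\zeta$ in $Y_j^\pm$ and $Y_0$. The space $Y_j^+\oplus Y_j^-$ contains all pairs of vectors in the range of $\Pi_j$. With $a,b,u$ from (E1), we can therefore arrange that $\zeta_j^+-\zeta_j^-=(\Pi_jb,\Pi_ja-\kappa\Pi_jb)$. Let $\zeta_0$ be a large multiple of the translation mode whose blocks all equal $(u,-\kappa u)$. The map $(z,z')\mapsto(z',z-\kappa z')$ is invertible, so the $i$-th blocks span $\C^{2d}$. Consequently, some minor of size $2d$ is a nonzero holomorphic function of $\zeta$. The real vectors $\zeta$ of the polydisc at which the rank drops for some agent thus form a null set $\mathcal Z_0$.

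\emph{Step 3: the basin.} For a Euclidean motion $\mathsf g$ and a real $\zeta$ in the polydisc, put $\Xi(\mathsf g,\zeta)=\mathsf g\Psi(\zeta)$. This is a map between manifolds of dimension $2dn$. Its derivative at $\zeta=0$ is invertible, because $\ker A$ and $Y$ are complementary. Its image therefore contains a neighborhood of every rest state congruent to $p^*$. A nominal solution that starts in $\mathcal B$ lies in this image at some integer time $t_0$.

Let $\mathcal Z$ be the set of initial states whose nominal solution, at some integer time, equals $\Xi(\mathsf g,\zeta)$ with $\zeta\in\mathcal Z_0$. It is null, since the flow maps are local diffeomorphisms. Outside $\mathcal Z$, take $Q(\theta)=\mathsf g\Psi_i(G_\theta\zeta)$, where $\bar x(t_0)=\Xi(\mathsf g,\zeta)$.
\end{proof}

\section{Learning from a single transient}\label{sec5}
The relevant condition on the kernel is
\begin{equation}\label{krein}
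\int_1^\infty\frac{\psi(t)}{t^2}\,dt=\infty .
\end{equation}
We recall two classical facts \cite[Ch.~IV]{koosis}.
\begin{itemize}
\item \emph{Denjoy--Carleman.} Let $L_j>0$ be nondecreasing with $\sum1/L_j=\infty$. Suppose that $|f^{(j)}|\le C^{j}L_j^j$ for all $j\ge1$ on an interval. If $f$ vanishes to infinite order at one point, it vanishes on the interval.
\item \emph{Paley--Wiener.} Let $\varphi\ge0$ be nondecreasing with $\int_1^\infty\varphi(t)t^{-2}dt<\infty$. Every interval supports a nonzero continuous real function whose Fourier transform is $O(e^{-\varphi(|\xi|)})$.
\end{itemize}

\begin{lemma}\label{lem4}
Let the target be exciting and $x_0\in\mathcal B\setminus\mathcal Z$. Let the kernel satisfy Assumption~\ref{as1} and \eqref{krein}. If $g\in\Hk$ vanishes on $\bar q_i([0,T])$ for some $i$ and $T>0$, then $g=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: $g$ vanishes on the whole trajectory.} By \eqref{krein}, $t\psi'(t)\to\infty$. Put $\varrho_j=\min\{t\ge1:t\psi'(t)\ge j\}$. By Tonelli's theorem,
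\[
\sum_{j\ge1}\frac1{\varrho_j}=\int_1^\infty\frac{\lfloor t\psi'(t)\rfloor}{t^2}\,dt\ge\int_1^\infty\frac{\psi(t)-\psi(1)-1}{t^2}\,dt=\infty .
\]
By Cauchy condensation, $L_j=\max\{j,\varrho_{j+2d}\}$ also satisfies $\sum1/L_j=\infty$.

With $\varrho=\varrho_{l+2d}$, the function $t^{l+2d}e^{-\psi(t)}$ is nonincreasing for $t\ge\varrho$. Splitting the following integral at $\|\xi\|=\varrho$ gives
\[
\int\|\xi\|^{2l}e^{-2\psi(\|\xi\|)}d\xi\le\varrho^{2l}\Big(1+e^{-2\psi(\varrho)}\operatorname{vol}\{\|\xi\|\le\varrho\}\Big)\le2\varrho^{2l}.
\]
By \eqref{rkhs}, $g$ is smooth, and its Taylor polynomial $T_j$ of order $j$ at any real point $q$ satisfies
\[
|T_j(z)|\le\sqrt2\,\|g\|_k\,e^{L_j\|z-q\|}\qquad(z\in\C^{2d}).
\]
Let $q(\cdot)$ be a real-analytic curve, and let $t$ range over a compact interval. Expand $g$ at $q(t)$. Then $g\circ q$ and $T_j\circ q$ have the same $j$-th derivative at $t$. Apply Cauchy's estimate to $T_j\circ q$ on the circle of radius $\delta j/L_j\le\delta$ around $t$, with $\delta$ small and fixed. This gives $|(g\circ q)^{(j)}(t)|\le C^jL_j^j$. The Denjoy--Carleman theorem therefore applies to $g$ along every real-analytic curve. In particular, $g(\bar q_i(t))=0$ for all $t\ge0$.

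\emph{Step 2: the Taylor series at the limit.} Take $Q$ from Lemma~\ref{lem3}. Its constant term is $q^\infty=\lim\bar q_i(t)$. Let $F$ be the formal Taylor series of $g$ at $q^\infty$, and write $F(Q-q^\infty)=\sum c_\nu e^{\nu\cdot\theta}\in\mathcal R$. For every $N$, Taylor's theorem and \eqref{spec} give
\[
0=g(\bar q_i(t_0+t))=\sum_{\nu_0\le N}c_\nu e^{\lambda_\nu t}+O(e^{-\gamma Nt})\qquad(t\to\infty).
\]
The exponents are distinct, so $c_\nu=0$ whenever $\operatorname{Re}\lambda_\nu>-\gamma N$. Since $N$ is arbitrary, $F$ belongs to the set $\mathcal J$ of formal power series that become zero when $Q-q^\infty$ is substituted.

For $F_1\in\mathcal J$, the chain rule gives $(\nabla F_1)(Q-q^\infty)^\top\partial_\theta Q=0$. Some minor of $\partial_\theta Q$ of size $2d$ is nonzero, and $\mathcal R$ is an integral domain. Hence all partial derivatives of $F_1$ lie in $\mathcal J$. Elements of $\mathcal J$ have no constant term, so $\mathcal J=\{0\}$. Thus $g$ vanishes to infinite order at $q^\infty$. Step 1, applied to the lines through $q^\infty$, gives $g=0$.
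\end{proof}

We can now characterize the kernels for which one transient removes the uncertainty of the model. By Lemma~\ref{lem2}, the theorem applies to almost every target on every rigid graph with $n\ge d+1$.

\begin{theorem}\label{thm1}
Consider the closed loop \eqref{loop} under Assumptions \ref{as1} and \ref{as2}, with an exciting target and $x_0\in\mathcal B\setminus\mathcal Z$. Fix any $T>0$, any agent $i$ and any ball $\Omega\subset\R^{2d}$.
\begin{itemize}
\item[(i)] If \eqref{krein} holds, then $\max_\Omega s_{i,m}\to0$ in probability as $m\to\infty$.
\item[(ii)] If \eqref{krein} fails, there is $c>0$ such that $\max_\Omega s_{i,m}\ge c$ with probability at least $1-1/m$, for all large $m$. This part holds for every target and every $x_0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Define
\[
\mathcal W(\eps)=\sup\Big\{\max_\Omega|g|:\ \|g\|_k\le1,\ \max_{[0,T]}|g\circ\bar q_i|\le\eps\Big\}.
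\]
By \eqref{var} and Lemma~\ref{lem1}(c), on $\mathcal A_m$ every function that is admissible for the final data is at most $Cm^{-1/12}$ in modulus on the nominal arc. Hence
\begin{equation}\label{modulus}
\max_\Omega s_{i,m}\le\mathcal W(Cm^{-1/12})\qquad\text{on }\mathcal A_m .
\end{equation}
The unit ball of $\Hk$ is weakly compact and its members are uniformly Lipschitz, so it is compact for locally uniform convergence. If $\mathcal W(\eps)$ did not tend to zero with $\eps$, a limit of near-maximizers would be a nonzero element of $\Hk$ vanishing on $\bar q_i([0,T])$. This contradicts Lemma~\ref{lem4}.

(ii) The arc $\bar q_i([0,T])$ is compact and has empty interior, so $\Omega$ contains a closed cube disjoint from it. Apply the Paley--Wiener construction to each side of the cube with
\[
\varphi(t)=\psi(\sqrt{2d}\,t)-\psi(0)+\ln(1+t).
\]
The tensor product $g\neq0$ is supported in the cube. Its Fourier transform is bounded by $Ce^{-\psi(\|\xi\|)}\prod_l(1+|\xi_l|)^{-1}$, so $g\in\Hk$. By Lemma~\ref{lem1}(b), on $\mathcal A_m$ and for large $m$ no input lies in the cube. Then $g/\|g\|_k$ is admissible, and \eqref{var} gives the claim.
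\end{proof}

\begin{remark}
The threshold is neither smoothness nor analyticity. Up to a normalizing constant, $\psi(t)=(1+t^2)^{1/4}$ gives an infinitely smooth kernel that falls under (ii). The choice $\psi'(t)=1/\ln(e+t)$ gives a kernel that is not analytic and falls under (i).
\end{remark}

The confidence factor in \eqref{conf} grows with $m$, so a bound on the true model error requires a rate. We derive one for the squared exponential kernel. Put
\begin{equation}\label{alpha}
\varpi=\frac{\pi}{2\vartheta},\qquad\alpha_*=\frac1{r+1+r\varpi}.
\end{equation}

\begin{lemma}\label{lem5}
In the setting of Theorem~\ref{thm1}, let the kernel be squared exponential and let $0<\alpha<\alpha_*$. Then $\mathcal W(e^{-\Lambda})\le\exp(-\Lambda^\alpha)$ for all large $\Lambda$.
\end{lemma}

\begin{proof}
Let $\|g\|_k\le1$ and $|g\circ\bar q_i|\le e^{-\Lambda}$ on $[0,T]$. The constants below do not depend on $g$ or $\Lambda$. By \eqref{rkhs}, $g$ is entire with $|g(z)|\le\exp(\|\operatorname{Im}z\|^2/\ell^2)$. Substituting the series $Q$ of Lemma~\ref{lem3} into its power series gives
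\[
g(Q(\theta))=\sum_{\nu\in\mathcal C}c_\nu e^{\nu\cdot\theta},\qquad\sum_\nu|c_\nu|e^{2\nu_0}\le C .
\]

\emph{Step 1: continuation in time.} By \eqref{spec}, $f(t)=\sum c_\nu e^{\lambda_\nu t}$ is holomorphic and bounded by $C$ in the sector $|\arg t|<\vartheta$. For real $t>0$ it equals $g(\bar q_i(t_0+t))$. The curve $\bar q_i$ extends to a bounded holomorphic map on a thin rectangle around $[0,T+t_0+2]$. The two-constants theorem on this rectangle gives $|f|\le Ce^{-c\Lambda}$ on a small fixed disc around $t=1$.

The Green function of the sector with pole $1$ is $\ln|(t^\varpi+1)/(t^\varpi-1)|$. It is bounded outside the disc. By the maximum principle, $\ln(|f|/C)$ is at most $-c\Lambda$ times this function outside the disc. For all large real $\tau$ we obtain
\begin{equation}\label{late}
|f(t)|\le C\exp(-c\Lambda\tau^{-\varpi})\qquad\text{for }|t-\tau|\le1 .
\end{equation}

\emph{Step 2: separation of the exponents.} Fix $\alpha'\in(\alpha,\alpha_*)$ and put
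\[
N=\lceil\Lambda^{\alpha'}\rceil,\qquad N'=\lceil2\Gamma N/\gamma\rceil,\qquad\tau=N^r\ln^2N .
\]
Let $\nu\in\mathcal C$ with $\nu_0\le N$. Define $P(z)=\prod(z-\lambda_{\nu'})$, where the product runs over all $\nu'\in\mathcal C\setminus\{\nu\}$ with $\nu'_0\le N'$. Its degree is $M\le CN^{r+1}$, and
\[
c_\nu P(\lambda_\nu)e^{\lambda_\nu\tau}=\big(P(\tfrac{d}{dt})f\big)(\tau)-\sum_{\nu_0'>N'}c_{\nu'}P(\lambda_{\nu'})e^{\lambda_{\nu'}\tau}.
\]
On the left, (E2) and \eqref{spec} give $|P(\lambda_\nu)e^{\lambda_\nu\tau}|\ge N^{-CM}e^{-\Gamma N\tau}$. By Cauchy's estimates, the first term on the right is at most $(\Gamma N'+M)^M$ times the bound in \eqref{late}. In the sum, a term with $\nu'_0=s$ is at most $|c_{\nu'}|(2\Gamma s)^Me^{-\gamma s\tau}$. The factor after $|c_{\nu'}|$ decreases for $s\ge N'$, because $M/(\gamma\tau)=o(N)$. Altogether,
\[
|c_\nu|\le N^{CM}\Big(\exp(\Gamma N\tau-c\Lambda\tau^{-\varpi})+\exp(-\Gamma N\tau)\Big).
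\]
We have $M\ln N=o(N\tau)$, and $\alpha'<\alpha_*$ gives $N\tau^{1+\varpi}=o(\Lambda)$. Hence $|c_\nu|\le e^{-3N}$ for all $\nu_0\le N$, once $\Lambda$ is large.

\emph{Step 3: continuation in space.} On the polydisc $\max_j|\theta_j|<1/2$ we have $|e^{\nu\cdot\theta}|\le e^{\nu_0}$. Therefore
\[
|g(Q(\theta))|\le CN^{r+1}e^{-2N}+Ce^{-N}\le Ce^{-N}.
\]
Since $\partial_\theta Q(0)$ has rank $2d$, the image of this polydisc contains a fixed complex ball around $Q(0)$. Hadamard's three-circles theorem, on each complex line through $Q(0)$, gives $\max_\Omega|g|\le Ce^{-cN}\le\exp(-\Lambda^\alpha)$.
\end{proof}

\begin{theorem}\label{thm2}
Consider the closed loop \eqref{loop} with the squared exponential kernel, Assumption~\ref{as2}, an exciting target and $x_0\in\mathcal B\setminus\mathcal Z$. Fix $T>0$, a ball $\Omega\subset\R^{2d}$ and $0<\alpha<\alpha_*$. For all large $m$, on the event $\mathcal A_m$ of probability at least $1-1/m$, every agent satisfies
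\begin{equation}\label{rate}
\exp\Big(-C(\ln m)^{1/(2d)}\ln\ln m\Big)\le\max_\Omega s_{i,m}\le\exp\big(-(\ln m)^\alpha\big)
\end{equation}
and
\begin{equation}\label{err}
\max_\Omega\|\mu_{i,m}-\rho_i\|\le\exp\big(-(\ln m)^\alpha\big).
\end{equation}
The lower bound in \eqref{rate} holds for every target and every $x_0$.
\end{theorem}

\begin{proof}
Combining \eqref{modulus} with Lemma~\ref{lem5} for a slightly larger exponent gives the upper bound in \eqref{rate}, for every $\alpha<\alpha_*$. On $\mathcal A_m$ all inputs lie in a fixed ball, so $\mathcal I_m\le C(\ln m)^{2d+1}$ by \cite[Thm.~5]{srinivas}. Then \eqref{conf} gives \eqref{err}, since the logarithmic factor is absorbed by a slightly larger exponent in \eqref{rate}.

For the lower bound we construct an admissible function. Cover $[0,T]$ by finitely many discs with real centers, so small that $\bar q_i$ is holomorphic and bounded on the concentric discs of twice the radius. The real polynomials of degree at most $N$ on $\R^{2d}$ form a space of dimension $\binom{N+2d}{2d}$. Hence there is such a polynomial $P\ne0$ for which $P\circ\bar q_i$ vanishes to order at least $cN^{2d}$ at every center. Normalize it by $\max_\Omega|P|=1$.

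By the Bernstein--Walsh inequality, $P$ and its gradient are bounded by $C^N$ on any fixed bounded subset of $\C^{2d}$. The Schwarz lemma gives $|P\circ\bar q_i|\le C^N2^{-cN^{2d}}$ on $[0,T]$. This is at most $1/m$ if $N=\lceil C_1(\ln m)^{1/(2d)}\rceil$ with a large constant $C_1$. Since $C^N=m^{o(1)}$, Lemma~\ref{lem1}(b) yields
\[
|P(q_i(t_j))|\le m^{-1}+C^Nm^{-1/12}\le m^{-1/13}\qquad(j=1,\dots,m).
\]
Put $g(q)=P(q)^7e^{-\|q\|^2/(2\ell^2)}$. Then $\sum_jg(q_i(t_j))^2\le1$ and $\max_\Omega|g|\ge c$. The functions $q^Je^{-\|q\|^2/(2\ell^2)}/(\ell^{|J|}\sqrt{J!})$ are orthonormal in $\Hk$ \cite[Sec.~4.4]{steinwart}, and the coefficients of $P^7$ are bounded by $C^N$. Hence $\|g\|_k\le e^{CN\ln N}$. A multiple $e^{-CN\ln N}g$ is therefore admissible, and \eqref{var} gives the lower bound.
\end{proof}

For this kernel, the confidence factor of \cite{bhc} grows like a power of $\ln m$. So their bound tends to zero, on an arbitrary compact set. The learned models can also be reused at places that the agents have never visited, as the following direct estimate shows.

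\begin{corollary}
In the setting of Theorem~\ref{thm2}, freeze the models $\mu_{i,m}$. There is $\eps_1>0$ such that, on $\mathcal A_m$ and for large $m$, every solution restarted within distance $\eps_1$ of any rest state congruent to $p^*$ satisfies
\[
\|(e,v)(t)\|\le Ce^{-ct}\|(e,v)(0)\|+C\exp\big(-(\ln m)^\alpha\big)
\]
for as long as all agent states remain in $\Omega$.
\end{corollary}

\begin{proof}
By infinitesimal rigidity and Euclidean invariance, the set of congruent copies of $p^*$ has a uniform neighborhood on which $\nabla^2V$ is bounded and on which $V$ and $\|\nabla V\|^2$ are comparable to the squared distance to that set. For small $\eps>0$, the function $W=\frac12\|v\|^2+V+\eps\,v\cdot\nabla V$ is comparable to $\|(e,v)\|^2$ there. Along \eqref{loop},
\[
\dot W=-\kappa\|v\|^2-\eps\|\nabla V\|^2+\eps\,v\cdot(\nabla^2V\,v-\kappa\nabla V)+w\cdot(v+\eps\nabla V)\le-cW+C\|w\|^2 .
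\]
By \eqref{err}, $\|w\|\le\sqrt n\exp(-(\ln m)^\alpha)$. For small $\eps_1$ and large $m$ the solution thus stays in the neighborhood, and integration gives the claim.
\end{proof}

\begin{remark}
By \eqref{rate}, a standard deviation of $\eps$ on $\Omega$ is reached with $\lceil\exp((\ln\frac1\eps)^{1/\alpha})\rceil$ samples, and it requires $\ln m\ge(\ln\frac1\eps)^{2d-o(1)}$. We do not determine the exact exponent. If the inputs are instead spread over $\Omega$, then \eqref{local} shows that polynomially many samples suffice. Learning without exploration is thus possible, at a superpolynomial cost.
\end{remark}

\begin{remark}
The choice of formation controller matters. Under the displacement-based law $\dot v_i=-\kappa v_i-\sum_j(p_i-p_j-p_i^*+p_j^*)+w_i$ on the complete graph, each $\bar q_i$ stays in an affine space of dimension at most $3<2d$. Lemma~\ref{lem1} remains valid. Let $P\ne0$ be an affine function that vanishes on this space. The function $g$ from the proof of Theorem~\ref{thm2} then shows that $\max_\Omega s_{i,m}\ge c$ on $\mathcal A_m$, for every initial state. The same argument applies to a distance-based formation that starts at rest in its target, so the null set $\mathcal Z$ cannot be omitted.
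\end{remark}

\section{Example}\label{sec6}
The simulation in \cite{bhc} uses a square of side $100$ with the edges $12,23,34,41,13$ and the gain $\kappa=2$. Lemma~\ref{lem2} says nothing about this particular symmetric target, so we check directly that it is exciting. It is infinitesimally rigid, and
\[
RR^\top=10^4\begin{bmatrix}2I_4&\mathbf 1\\\mathbf 1^\top&4\end{bmatrix}.
\]
The matrix in brackets has the eigenvalue $2$ on the vectors $(s_1,\dots,s_4,0)$ with $\sum s_l=0$, and the eigenvalues $3\pm\sqrt5$ on $(1,1,1,1,1\pm\sqrt5)$. Thus $r=3$. The corresponding eigenvectors of $H$ are $R^\top s$, with blocks $\sum_js_{ij}(p_i^*-p_j^*)$.

Fix an agent $i$. The two sides at $i$ can carry arbitrary weights, so the first eigenspace contains a vector $\phi^0$ with any prescribed block at $i$. The other two eigenvectors $\phi^\pm$ are nonzero at every agent: their blocks are a diagonal of the square at agents $2$ and $4$, and $2\pm\sqrt5$ times a diagonal at agents $1$ and $3$. Choose $\phi^0_i$ not parallel to $\phi_i^+$, and $u$ not parallel to $\phi_i^-$. Then $a=\phi^0+\phi^+$ and $b=\phi^-$ satisfy (E1).

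Next, $\omega_0=-1$, and the three numbers $-\omega_j^2$ are $39999$ and $59999\pm20000\sqrt5$. The last two have product, and field norm, $1599880001$. This integer lies strictly between $39998^2$ and $39999^2$ and is not divisible by $5$. Hence no product of two of the three numbers is a square in $\mathbb Q(\sqrt5)$, so their square roots are linearly independent over that field. Since $\omega_0$ is real and the other $\omega_j$ are imaginary, $\nu\cdot\omega$ is a nonzero algebraic integer for every integer vector $\nu\ne0$. Its conjugates are bounded by $C\|\nu\|$, and their product has modulus at least one. This proves (E2).

Theorems \ref{thm1} and \ref{thm2} therefore apply to this square, for unknown dynamics in $\Hk$ and almost every initial state in the basin. The square is very lightly damped, and \eqref{alpha} gives $\alpha_*\approx1/1529$. The guarantee is asymptotic and should not be read as a prediction for small data sets.

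\section*{Conclusion}
We asked whether the data that a rigid formation collects during its transient can remove the uncertainty of its GP models. For at least $d+1$ agents with a common gain, generic targets and generic initial states in the basin, this happens in the limit of fast sampling exactly for those kernels of Assumption~\ref{as1} that satisfy \eqref{krein}. For the squared exponential kernel, the model error vanishes on every ball, and the largest variance decays faster than every power of $\ln m$ but more slowly than every power of $m$. The exact rate, unequal gains and online tuning of the hyperparameters remain open.

\end{document}
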